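# BAHADUR EFFICIENCY IN THE CLASSIFICATION OF A MIXTURE OF TWO COMPONENTS WITH VARYING CONCENTRATIONS

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** A classifier is learned from a two-component mixture whose known concentrations have a nondegenerate limit distribution $\pi$. The prior probabilities are known. Kernel classifiers satisfy $\mathsf P\{L_N-L^*>\varepsilon\}\le\exp(-A_\varepsilon N)$, and we ask how large $A_\varepsilon$ can be for a consistent classifier. For densities with a common support and a nonconstant Bayes classifier, we find the best value $B$ to first order as $\varepsilon\to0$. We then determine the largest $\gamma^*$ such that a single classifier has exponent at least $\gamma^*B$ for all densities and all $\varepsilon$ below the excess error of the best constant classifier. Kernel classifiers are efficient if $\pi$ has two support points, and can be improved otherwise. For equal priors, $\gamma^*=1$ if $\pi$ is uniform, while

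$$\gamma^*=\min(1,2\alpha)$$

if a fraction $\alpha$ of the sample is classified, in equal parts, and the rest has concentration $1/2$. In the latter case an efficient classifier exists if and only if $\alpha\ge1/2$.

2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 60F10, 62G20.

## 1. Introduction

In medical and sociological data the class of a member of the learning sample is often unknown, and only its probability is available. Such data form a mixture with varying concentrations.

Ivan'ko [1] studies the kernel empirical Bayes classifier for these data and compares its error $L_N$ with the Bayes error $L^*$ in two ways. For smooth densities, $N^{4/5}(L_N-L^*)$ has a limit law, which leads to the Epanechnikov kernel. For arbitrary densities and large $N$,

$$\mathsf P\{L_N-L^*>\varepsilon\}\le\exp(-A_\varepsilon N)\tag{1}$$

with an unspecified $A_\varepsilon>0$; see [1, Theorem 2.1] and [2]. For classified samples, inequality (1) is in [3]. Its minimax exponent under margin conditions is found up to constant factors in [4]. The exact exponent for the $L_1$ error of a kernel density estimator is found in [5].

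In this paper we study how far (1) can be improved by any classifier. Consistency puts a ceiling on $A_\varepsilon$, as it does in Bahadur's theory of estimation [6]. Whether one classifier can reach the ceiling for all densities turns out to depend on the concentrations.

Two consequences seem unexpected. With three or more values of the concentration the model is curved, and in curved parametric families the Bahadur bound for a fixed $\varepsilon$ is in general unattainable [7]. Nevertheless, for many such concentrations one classifier attains our bound. It does so by dividing a doubtful region between the two classes. Further, unclassified observations that say nothing about the Bayes classifier can double the guaranteed efficiency.

Our proofs use Bahadur's change of measure. The question of the largest attainable fraction of an exponent, and its treatment by penalized likelihoods, come from the work of Feder and Merhav [8] on composite hypotheses. What we add is the division of regions, the exact criterion to which it leads, and the evaluation of this criterion.

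## 2. The setting of the problem

Let $f=(f_1,f_2)$ be an unknown pair of densities on $\mathbf R^d$. The observations $\xi_1,\dots,\xi_N$ are independent, and $\xi_j$ has density $w_jf_1+(1-w_j)f_2$, where $w_j=w_{j,N}\in[0,1]$ is known. Throughout the paper we assume that

a1) the empirical distribution $\pi_N$ of $w_1,\dots,w_N$ converges weakly to a distribution $\pi$ that is not a point mass.

A new member belongs to class $k$ with known probability $\lambda_k>0$. For $u\in[0,\infty)^2$ put

$$p_u(w)=wu_1+(1-w)u_2,\qquad m(u)=\int p_u\,d\pi,\qquad g(u)=\lambda_1u_1-\lambda_2u_2 .$$

We call $u$ *positive* if both coordinates are positive. The set $\{g=0\}$ is the *tie ray*.

A *rule* is a sequence of classifiers that depend measurably on the sample. Let $E_N$ be the set of $x$ at which $g(f(x))\ne0$ and the $N$th classifier differs from the Bayes classifier. Then

$$L_N-L^*=\int_{E_N}|g(f)|\,dx .$$

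The rule is *consistent* if $L_N\to L^*$ in probability for every $f$. The supremum of the constants allowed in (1) is

$$A(f,\varepsilon)=\liminf_{N\to\infty}\Bigl(-\frac1N\ln\mathsf P_f\{L_N-L^*>\varepsilon\}\Bigr).$$

The excess error of the best constant classifier is

$$\varepsilon_0(f)=\min\Bigl\{\int g(f)_+\,dx,\ \int g(f)_-\,dx\Bigr\}.$$

A pair $f$ is *regular* if $\varepsilon_0(f)>0$ and $\{f_1>0\}=\{f_2>0\}$ up to a null set.

A *kernel classifier* chooses class 1 where

$$\hat g_N(x)=\frac1N\sum_{j=1}^Nb_N(w_j)K_h(x-\xi_j)>0,\qquad K_h(x)=h^{-d}K(x/h),$$

and class 2 elsewhere. We always require that

a2) $K$ is a probability density, $h=h_N\to0$, and $Nh^d\to\infty$;

a3) $b_N$ converges uniformly on $[0,1]$ to a continuous function $b$ such that $\int bp_u\,d\pi=g(u)$ for all $u$.

In [1], $b_N$ is the affine function satisfying $\int b_Np_u\,d\pi_N=g(u)$. Inequality (1) says that $A(f,\varepsilon)>0$ for this choice.

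**Example 2.1.** Let $\lambda_1=\lambda_2$ and $0<\alpha\le1$. Suppose that a fraction $\alpha/2$ of the sample is known to belong to each class, and the rest is drawn from the general population. Then $\pi=\pi_\alpha$ has masses $\alpha/2$, $1-\alpha$, $\alpha/2$ at the points $0$, $1/2$, $1$.

## 3. Main results

For $u\neq0$ let $Q_u$ be the probability measure $p_u\pi/m(u)$. We write $p_0$ and $Q_0$ when $u=(\lambda_2,\lambda_1)$, a point of the tie ray. Let $I$ be the Kullback–Leibler divergence, and put

$$\Delta(Q,Q')=1-e^{-I(Q,Q')},\qquad \chi(u)=m(u)\Delta(Q_0,Q_u),\qquad\chi(0)=0 .$$

As we shall see, $\chi(f(x))\,dx$ is the entropy cost of making the sample in $dx$ look like a tie.

A *price* is a continuous function $\Psi\ge0$ on $[0,\infty)^2$ that is homogeneous of degree one and vanishes exactly on the tie ray. The function $\chi$ is a price. Put

$$B_\Psi(f,\varepsilon)=\inf\Bigl\{\int_E\Psi(f)\,dx:\ \int_E|g(f)|\,dx\ge\varepsilon\Bigr\},\qquad B=B_\chi .$$

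By absolute continuity, $B_\Psi(f,\varepsilon)>0$ for $\varepsilon>0$.

**Theorem 3.1.** *Let $f$ be regular. Then $\varepsilon^2=o(B(f,\varepsilon))$ as $\varepsilon\to0$, and every consistent rule satisfies*

$$A(f,\varepsilon)\le B(f,\varepsilon)+O(\varepsilon^2).$$

*For each $\eta\in(0,1)$ there is a consistent rule, depending on $f$, such that $A(f,\varepsilon)\ge(1-\eta)B(f,\varepsilon)$ for all $\varepsilon>0$.*

We therefore define the *efficiency* of a rule at a regular pair as $\liminf_{\varepsilon\to0}A(f,\varepsilon)/B(f,\varepsilon)$. A consistent rule is *efficient* if its efficiency equals 1 at every regular pair.

For a price $\Psi$ put

$$\gamma(\Psi)=\inf\Bigl\{\frac{\Delta(Q,Q_u)}{\Psi(u)}+\frac{\Delta(Q,Q_v)}{\Psi(v)}\Bigr\}.\tag{2}$$

The infimum is over probability measures $Q\ll\pi$ and positive $u,v$ with $m(u)=m(v)=1$ and $g(u)>0>g(v)$. Finally, let

$$\kappa_\Psi=\min\Bigl\{\frac{\Psi(1,0)}{\lambda_1},\frac{\Psi(0,1)}{\lambda_2}\Bigr\},\qquad\chi^*=\min\{\chi,\kappa_\chi|g|\},\qquad\gamma^*=\gamma(\chi^*).$$

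The number $\gamma^*$ depends only on $\pi$ and the priors.

**Theorem 3.2.** *We have $0<\gamma^*\le1$. There is a consistent rule such that*

$$A(f,\varepsilon)\ge\gamma^*B(f,\varepsilon)\qquad\text{for all } f\text{ and }0<\varepsilon<\varepsilon_0(f).\tag{3}$$

*No rule satisfies (3) with a larger constant, even if $f$ is restricted to regular piecewise constant pairs.*

The price that corresponds to a kernel classifier is

$$\Psi_b(u)=\sup_{s\in\mathbf R}\int(1-e^{-sb})p_u\,d\pi .$$

**Theorem 3.3.** *A kernel classifier satisfies $A(f,\varepsilon)\ge B_{\Psi_b}(f,\varepsilon)$ for all $f$ and $\varepsilon>0$. For regular $f$, the ratio of the two sides tends to 1 as $\varepsilon\to0$.*

*If the support of $\pi$ has two points, every kernel classifier is efficient and $\gamma^*=1$. Otherwise, for every kernel classifier there is a consistent rule whose efficiency is at least as large at all regular pairs and strictly larger at some.*

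**Theorem 3.4.** *Let $\lambda_1=\lambda_2$ and let $\pi$ be symmetric about $1/2$.*

(i) *If*

$$\int\Bigl(\tfrac12\ln^2(2w)+\ln(2w)\Bigr)d\pi\le\int(2w-1)^2\,d\pi,\tag{4}$$

*then $\gamma^*=1$, and an efficient rule exists. Condition (4) holds for the uniform distribution and for every symmetric $\pi$ supported by $[0.05,0.95]$.*

(ii) *If $\pi=\pi_\alpha$, then $\gamma^*=\min(1,2\alpha)$. The infimum of the efficiency of any rule over regular pairs is at most $2\alpha$. Hence an efficient rule exists if and only if $\alpha\ge1/2$.*

**Remark 3.1.** In Example 2.1, put $y=2\sqrt{u_1u_2}/(u_1+u_2)$. Then $\chi=m(1-y^\alpha)$, while the weights of [1] give $\Psi_b=m\alpha(1-y)$. So the infimum of the efficiency of that classifier is $\alpha$. For $\alpha\le1/2$ this guarantee can be doubled, and it cannot be raised further.

**Remark 3.2.** Consider the smooth case of [1]. Let $f$ be regular and continuous on a compact interval, and let $g(f)$ have a single zero $x_0$, which is interior and has derivative $g'\ne0$. The expansions (6) below give, for a kernel classifier,

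$$A(f,\varepsilon)\sim\frac{|g'|^{1/2}}{3\sigma_b^2}\,\varepsilon^{3/2},\qquad\sigma_b^2=\int b^2p_{f(x_0)}\,d\pi .$$

The same formula gives $B$ when $b$ is proportional to $(w-\int w\,d\pi)/p_0(w)$. These weights therefore have efficiency 1 at all such pairs. The kernel, which is optimized in [1], has no effect on the efficiency.

**Remark 3.3.** We do not determine the best exponent for a fixed large $\varepsilon$. Also, for general $\pi$, the inequality $\gamma^*<1$ excludes only (3) with constant 1. We prove that it excludes efficient rules only for Example 2.1.

## 4. Entropy costs and exponential inequalities

For nonnegative functions of $w$ put

$$D(T,p)=\int\Bigl(T\ln\frac Tp-T+p\Bigr)d\pi .$$

If $T\pi=ym(u)Q$ with a probability measure $Q$ and $y>0$, then

$$D(T,p_u)=m(u)\bigl[y\ln y-y+1+yI(Q,Q_u)\bigr].\tag{5}$$

The bracket equals 1 at $y=0$, and its minimum over $y\geq0$ is $\Delta(Q,Q_u)$. In particular, $\chi(u)=\min_{\rho\ge0}D(\rho p_0,p_u)$.

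On the segment $m(u)=1$ we have $dQ_u/dQ_0=1+g(u)z$. Here $z$ is a fixed nonzero multiple of $(w-\int w\,d\pi)/p_0(w)$. It is bounded and strictly monotone, and $\int z\,dQ_0=0$. Taylor's formula gives, as $g(u)\to0$ on this segment,

$$\chi(u)\sim\frac{g(u)^2}2\int z^2dQ_0,\qquad\Psi_b(u)\sim\frac{g(u)^2}{2\int b^2\,dQ_0}.\tag{6}$$

**Lemma 4.1.** *Let $\Psi$ be $\chi$ or $\Psi_b$.*

(i) *$\Psi$ is a convex price, and $cg^2/m\le\Psi\le Cg^2/m$ with $c,C>0$. On either side of the tie, $\Psi/|g|$ increases strictly with $|g|$ along the segment $m=1$.*

(ii) *For positive $u$ there is a positive function $T_u(w)$ with $D(T_u,p_u)=\Psi(u)$. It is homogeneous of degree one in $u$, jointly continuous together with its gradient in $u$, and equal to $p_u$ on the tie ray. It is a multiple of $p_0$ if $\Psi=\chi$, and satisfies $\int bT_u\,d\pi=0$ if $\Psi=\Psi_b$.*

(iii) *If $g(u)g(v)\le0$, then $D(p_v,p_u)\ge\chi(u)$. If $g(u)\int bT\,d\pi\le0$, then $D(T,p_u)\ge\Psi_b(u)$. In particular, $\Psi_b\le\chi$.*

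*Proof.* The minimum defining $\chi$ is attained at $T_u=\rho(u)p_0$, where $\rho(u)=\exp\int\ln(p_u/p_0)\,dQ_0$, and $\chi=m-\rho\int p_0\,d\pi$. The geometric mean $\rho$ is concave. It is continuous up to the axes by homogeneity and monotone convergence.

The function $\Psi_b$ is a finite supremum of linear functions. Hence it is convex and continuous on the segment $m=1$. The integral in its definition is concave in $s$, with derivative $g(u)$ at zero. So $\Psi_b$ vanishes exactly on the tie ray, and only $s$ with $sg(u)\ge0$ need be considered.

The function $b$ takes both signs on the support of $\pi$. For positive $u$ the supremum is therefore attained at a unique $s(u)$, which is smooth by the implicit function theorem. Take $T_u=p_ue^{-s(u)b}$. This proves (ii).

The bounds in (i) follow from (6) and compactness. The ratio $\Psi/|g|$ is nondecreasing by convexity. If it took the same value twice on one side, $\Psi$ would be linear on an interval ending at the tie, contrary to (6).

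The first part of (iii) follows from the convexity of $D$, because the segment from $v$ to $u$ meets the tie ray. The second follows from

$$D(T,p_u)=D(T,p_ue^{-sb})-s\int bT\,d\pi+\int(1-e^{-sb})p_u\,d\pi .\tag{7}$$

Taking $T=\rho(u)p_0$ gives $\Psi_b\le\chi$. ☐

For $0<t<1$ put

$$H_t(u,v)=\int\bigl(tp_u+(1-t)p_v-p_u^tp_v^{1-t}\bigr)d\pi .$$

**Lemma 4.2.** *Let $\Psi$ be a price. For $g(u)>0>g(v)$ define $t$ by $t\Psi(u)=(1-t)\Psi(v)$. Then*

$$J_\Psi(u,v):=\min_{T\ge0}\Bigl\{\frac{D(T,p_u)}{\Psi(u)}+\frac{D(T,p_v)}{\Psi(v)}\Bigr\}=\frac{H_t(u,v)}{t\Psi(u)},$$

*and $\gamma(\Psi)$ is the infimum of $J_\Psi(u,v)$ over all such $u,v$.*

*Proof.* Pointwise minimization gives $T=p_u^tp_v^{1-t}$ and the formula. Thus $J_\Psi$ is continuous, and its infimum may be taken over positive $u,v$.

For these, $I(Q,Q_u)$ and $I(Q,Q_v)$ are finite or infinite together. If they are finite, fix $T=dQ/d\pi$ and minimize separately over positive multiples of $u$ and of $v$. By (5), this gives the expression in (2). If they are infinite, that expression is obtained at $T=0$. ☐

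**Lemma 4.3.** *Suppose that either the rule is consistent and $\Psi=\chi$, or it is a kernel classifier and $\Psi=\Psi_b$. For regular $f$, as $\varepsilon\to0$,*

$$A(f,\varepsilon)\le B_\Psi(f,\varepsilon)+O(\varepsilon^2),\qquad\varepsilon^2=o(B_\Psi(f,\varepsilon)).$$

*Proof.* Put $r=\Psi(f)/|g(f)|$ on $\{g(f)\ne0\}$. By regularity and Lemma 4.1(i), the set $F=\{r\le r_1\}$ has positive measure for some $r_1<\kappa_\Psi$. On $F$ the ratio $f_1/f_2$ is bounded away from zero and infinity.

By the Neyman–Pearson lemma, for small $\varepsilon$ the infimum $B_\Psi(f,\varepsilon)$ is attained on a subset of $F$. Enlarge it to a set $E\subset F$ such that

$$\int_E|g(f)|\,dx=\varepsilon+\varepsilon^2,\qquad\int_E\Psi(f)\,dx\le B_\Psi(f,\varepsilon)+r_1\varepsilon^2 .$$

Absolute continuity gives $\int_Em(f)\,dx\to0$. The Cauchy–Schwarz inequality and Lemma 4.1(i) give

$$\varepsilon^2\le C\int_Em(f)\,dx\int_E\Psi(f)\,dx .$$

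This proves the second assertion.

We now give $\xi_j$ a new density $T(\cdot,w_j)$. For a small $\eta>0$ put

$$T(x,w)=(1+\eta)T_{f(x)}(w)-\eta p_{f(x)}(w),\qquad x\in E .$$

Outside $E$ put $T=wc_1f_1+(1-w)c_2f_2$ if $\Psi=\chi$, and $T=c(w)p_{f(x)}(w)$ if $\Psi=\Psi_b$. The factors are chosen so that $\int T\,dx=1$ for all $w$.

By Lemma 4.1(ii), $|T-p_f|\le C|g(f)|$ on $E$. Hence the factors are $1+O(\varepsilon)$, uniformly in $w$ and small $\eta$. The ratio $T/p_f$ is bounded above and away from zero.

We claim that $\int_{E\setminus E_N}|g(f)|\,dx\to0$ in probability under the new law, where $E_N$ still refers to $f$. If $\Psi=\chi$, the new law is a mixture with a pair $q$ such that $g(q)=-\eta g(f)$ on $E$. The claim then follows from consistency.

If $\Psi=\Psi_b$, then $\int bT\,d\pi=-\eta g(f)$ on $E$. It suffices to show that $\hat g_N\to\int bT\,d\pi$ in $L_1$, in probability. The mean of $\hat g_N$ converges in $L_1$ by a1)–a3). For bounded $K$,

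$$\mathsf E|\hat g_N-\mathsf E\hat g_N|\le C\min\{G_h,(G_h/(Nh^d))^{1/2}\},\qquad G_h=K_h*(f_1+f_2).$$

The integral of the right side tends to zero, since $G_h$ converges in $L_1$. Truncating a general $K$ at a high level changes $\hat g_N$ arbitrarily little in $L_1$. The claim follows.

Thus the event $\int_{E_N}|g(f)|\,dx>\varepsilon$ has probability tending to one under the new law. Under that law the logarithm of the likelihood ratio, divided by $N$, converges in probability to $\int D(T(x,\cdot),p_{f(x)})\,dx$. Changing the measure back shows that $A(f,\varepsilon)$ is at most this integral. Its part outside $E$ is $O(\varepsilon^2)$. Its part on $E$ tends to $\int_E\Psi(f)\,dx$ as $\eta\to0$. ☐

**Lemma 4.4.** *A kernel classifier satisfies $A(f,\varepsilon)\ge B_{\Psi_b}(f,\varepsilon)$ for all $f$ and $\varepsilon>0$.*

*Proof.* Fix $\eta>0$. By dominated convergence there is a simple function $s(x)$ with bounded support such that $sg(f)\ge0$ and

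$$\Lambda(x)=\int(1-e^{-s(x)b})p_{f(x)}\,d\pi$$

is within $\eta$ of $\Psi_b(f)$ in $L_1$. For a Borel set $E$ put $\phi_E(y)=\int_Es(x)K_h(x-y)\,dx$. Then

$$\frac1N\sum_jb_N(w_j)\phi_{E_N}(\xi_j)=\int_{E_N}s\hat g_N\,dx\le0 .$$

The functions $y\mapsto\phi_E(hy)$ are uniformly bounded. They are uniformly equicontinuous, because translation of $K$ is continuous in $L_1$. They are uniformly small outside a ball of radius $O(1/h)$. Hence they can be covered by $\exp(O(h^{-d}))=e^{o(N)}$ sets of uniform diameter $\eta$.

Consequently there are $e^{o(N)}$ nonrandom sets $E$, each with $\int_E|g(f)|\,dx\ge\varepsilon$, such that $L_N-L^*>\varepsilon$ implies

$$\sum_jb_N(w_j)\phi_E(\xi_j)\le C\eta N\tag{8}$$

for one of them. Here $C$ is a bound for $|b_N|$. Since $K$ is a probability density, Jensen's inequality gives, for real $a$,

$$1-e^{-a\phi_E(y)}\ge\int_E(1-e^{-as(x)})K_h(x-y)\,dx .$$

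Use $\ln x\le x-1$ and the convergence $K_h*f_k\to f_k$ in $L_1$. Uniformly in $E$, we obtain

$$\frac1N\sum_j\ln\mathsf E\,e^{-b_N(w_j)\phi_E(\xi_j)}\le-\int_E\Lambda\,dx+o(1).$$

Markov's inequality for (8) and the union bound give $A\ge B_{\Psi_b}-(C+1)\eta$. Let $\eta\to0$. ☐

The next two lemmas are the core of the paper. The first constructs the classifier, and the second is its converse.

**Lemma 4.5.** *If $\Psi$ is a price with $\gamma(\Psi)\ge1$, then some rule satisfies $A(f,\varepsilon)\ge B_\Psi(f,\varepsilon)$ for all $f$ and $\varepsilon>0$. In particular, this rule is consistent.*

*Proof.* The functions $\Psi_\pm=\Psi\,\mathbf 1\{\pm g>0\}$ are continuous. Put

$$\Psi(u;\varphi)=(1-\varphi)\Psi_+(u)+\varphi\Psi_-(u),\qquad0\le\varphi\le1 .$$

Let $H_t^N$ be $H_t$ with $\pi_N$ in place of $\pi$. There are numbers $\delta_N\to0$ such that

$$t\Psi(u)\le H^N_t(u,v)+\delta_N\tag{9}$$

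for all $u,v\in[0,1]^2$ with $g(u)>0>g(v)$, where $t$ is as in Lemma 4.2. Indeed, $t\Psi(u)\le H_t(u,v)$ by that lemma. For $t\in[\eta,1-\eta]$ the integrands are equicontinuous, so $H_t^N\to H_t$ uniformly. For the other $t$ we have $t\Psi(u)=(1-t)\Psi(v)\le C\eta$ and $H_t^N\ge0$.

Increase $\delta_N$ so that it also bounds the oscillation of $\Psi_\pm$ on every subsquare of $[0,1]^2$ of side $1/N$.

*The rule.* Divide $[-k,k)^d$ into cubes of side $2^{-k}$, and take its complement as one more cell. Let $k=k_N\to\infty$ so slowly that the number $n$ of cells satisfies $n(\delta_N+N^{-1}\ln N)\to0$. Let $G=\{1/N,2/N,\dots,1\}^2$. For a cell $S$ put

$$\ell_S(T)=\sum_{j:\,\xi_j\in S}\ln T(w_j)-\sum_{j=1}^NT(w_j),$$

$$M_S=\min_{0\le\varphi\le1}\ \max_{u\in G}\bigl\{\ell_S(p_u)+N\Psi(u;\varphi)\bigr\}.$$

Let $\varphi_S$ be the least minimizer. In each cube $S$, assign class 1 to a slab of relative volume $\varphi_S$ and class 2 to the rest. Assign class 1 to the unbounded cell.

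*A bound for $M_S$.* Let $\mathcal T$ consist of the functions $p_u$, $u\in G$, and the functions $p_u^tp_v^{1-t}$ with $u,v\in G$ and $t$ as in (9). We claim that

$$M_S\le\max_{T\in\mathcal T}\ell_S(T)+N\delta_N .\tag{10}$$

The expressions in braces are affine in $\varphi$. Consider those that attain the maximum at $\varphi_S$. If one of them has its own minimum over $[0,1]$ at $\varphi_S$, then $M_S=\ell_S(p_u)$ for the corresponding $u$.

Otherwise two of them have slopes of opposite signs, and so correspond to $u,v$ with $g(u)>0>g(v)$. Average these two with weights $t$ and $1-t$. The variable $\varphi$ cancels, and

$$M_S=\ell_S(p_u^tp_v^{1-t})-NH_t^N(u,v)+Nt\Psi(u).$$

Now (9) proves (10).

*An exponential moment.* Put $F_S=\int_Sf\,dx$, and choose $u_S\in G$ with $F_S\le u_S\le F_S+1/N$ in each coordinate. The probability of a given allocation of the observations to the cells is at most

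$$\exp\Bigl\{N+n+\sum_S\ell_S(p_{u_S})\Bigr\}.$$

Multiply it by $\exp\{N\sum_S\Psi(F_S;\varphi_S)\}$. By the definition of $M_S$ and (10), the product is at most

$$e^{n+2Nn\delta_N}\sum_{(T_S)\in\mathcal T^n}\exp\Bigl\{N+\sum_S\ell_S(T_S)\Bigr\}.$$

For a fixed collection $(T_S)$, the sum of the last exponential over all allocations equals $\prod_j\tau_je^{1-\tau_j}\le1$, where $\tau_j=\sum_ST_S(w_j)$. There are at most $(2N^4)^n=e^{o(N)}$ collections. Therefore

$$\mathsf E_f\exp\Bigl\{N\sum_S\Psi(F_S;\varphi_S)\Bigr\}\le e^{o(N)} .\tag{11}$$

Let $\bar f$ be the average of $f$ on each cube, and zero on the unbounded cell. Then $\bar f\to f$ in $L_1$, and hence $\Psi_\pm(\bar f)\to\Psi_\pm(f)$ in $L_1$. By homogeneity,

$$\int_{E_N}\Psi(f)\,dx\le\sum_S\Psi(F_S;\varphi_S)+o(1)$$

with a nonrandom remainder. If $L_N-L^*>\varepsilon$, the left side is at least $B_\Psi(f,\varepsilon)$. Apply Markov's inequality to (11). ☐

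**Lemma 4.6.** *Fix a rule, points $u,v$ with $g(u)>0>g(v)$, and numbers $a,a'>0$. Define $t$ by $ta=(1-t)a'$. Suppose that for arbitrarily small $s>0$ there are pairs $f,f'$ and a set $S$ of volume $s$ such that*

c1) *$f=u$ and $f'=v$ on $S$, and $|f_k'-f_k|\le Csf_k$ outside $S$, with $C$ independent of $s$;*

c2) *$A(f,ys|g(u)|)\ge ysa$ and $A(f',ys|g(v)|)\ge ysa'$ for $0<y<1$.*

*Then $ta\le H_t(u,v)$.*

*Proof.* Let $\varphi$ be the fraction of $S$ assigned to class 1. By c2), for $0\le y\le1$,

$$\mathsf P_f\{\varphi\le y\}\le e^{-Nsa(1-y)+o(N)},\qquad\mathsf P_{f'}\{\varphi\ge y\}\le e^{-Nsa'y+o(N)} .$$

Fix $n$ and apply Hölder's inequality on each event $i/n\le\varphi\le(i+1)/n$. Since $ta=(1-t)a'$, the resulting exponent does not depend on $i$. Thus

$$\int(d\mathsf P_f)^t(d\mathsf P_{f'})^{1-t}\le\exp\{-Nsta(1-1/n)+o(N)\}.$$

By independence and c1), the left side equals

$$\prod_j\Bigl(1-s\bigl[tp_u+(1-t)p_v-p_u^tp_v^{1-t}\bigr](w_j)+O(s^2)\Bigr).$$

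This is $\exp\{-N(sH_t(u,v)+O(s^2)+o(1))\}$. Let $N\to\infty$, then $n\to\infty$, and then $s\to0$. ☐

## 5. Proofs of the main results

We use the inequality $\|Q-Q'\|^2\le\Delta(Q,Q')$ of Bretagnolle and Huber [9], where $\|Q-Q'\|=\sup_F|Q(F)-Q'(F)|$.

We also use the following test pairs. Let $S,S_1,S_2$ be disjoint cubes of volumes $s,1,1$. For positive $u$ and small $s,\zeta>0$, put

$$f=u\,\mathbf 1_S+a_1(1,\zeta)\mathbf 1_{S_1}+a_2(\zeta,1)\mathbf 1_{S_2}.\tag{12}$$

Normalization determines $a_k=(1+\zeta)^{-1}+O(s)$. This pair is regular, and $\varepsilon_0(f)$ stays away from zero as $s\to0$.

### Proof of Theorem 3.1

The first two assertions are contained in Lemma 4.3. For the last, let $\phi_1,\phi_2,\dots$ be uniformly dense in the compactly supported continuous functions on $[0,1]\times\mathbf R^d$. Put

$$W_N=\sum_i2^{-i}\exp\sum_j\Bigl[\phi_i(w_j,\xi_j)-\int(e^{\phi_i(w_j,x)}-1)p_{f(x)}(w_j)\,dx\Bigr].$$

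Then $\mathsf E_fW_N\le1$. Take any consistent rule, and let $E_N$ be its error set relative to $f$. Keep its decisions if

$$\ln W_N\ge(1-\eta)N\int_{E_N}\chi(f)\,dx,$$

and otherwise reverse them on $E_N$. Markov's inequality gives $A(f,\varepsilon)\ge(1-\eta)B(f,\varepsilon)$ for the new rule.

To check consistency, let the true pair be $q$. Put $F=\{g(f)g(q)\le0\}$ and $c=\int_F\chi(f)\,dx$. If $c=0$, the reversal can only reduce the error under $q$.

Suppose that $c>0$. Consistency of the original rule gives $\int_{E_N}\chi(f)\,dx\le c+o_P(1)$. On the other hand, $\int D(p_q,p_f)\,dx\ge c$ by Lemma 4.1(iii). The variational formula for entropy and the law of large numbers then give $N^{-1}\ln W_N\ge c-o_P(1)$. So the original decisions are kept with probability tending to one. ☐

### Proof of Theorem 3.2

In (2) we have $\|Q_u-Q_v\|=c(|g(u)|+|g(v)|)$ with a fixed $c>0$. Hence either $\Delta(Q,Q_u)\ge c^2g(u)^2$ or $\Delta(Q,Q_v)\ge c^2g(v)^2$. Lemma 4.1(i) gives $\gamma^*>0$.

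Next take $u$ so close to the tie that $\chi^*(u)=\chi(u)$. Put $Q=Q_v$ and let $v$ tend to the tie. This gives $\gamma^*\le1$.

Lemma 4.5, applied to $\gamma^*\chi^*$, gives a consistent rule with $A\ge\gamma^*B_{\chi^*}$. By Lemma 4.1(i), the set $\{\chi(f)=\chi^*(f)\}$ contains $\{g(f)>0\}$ or $\{g(f)<0\}$. Outside this set, $\chi^*/|g|$ takes its largest value $\kappa_\chi$. For $\varepsilon<\varepsilon_0(f)$ the infimum defining $B_{\chi^*}$ is therefore attained inside the set. Thus $B_{\chi^*}=B$ for these $\varepsilon$, which proves (3).

Conversely, suppose that (3) holds with a constant $\gamma>0$ for regular piecewise constant pairs. Fix positive $u,v$ with $g(u)>0>g(v)$, and let $f,f'$ be the corresponding pairs (12). Let $\kappa(\zeta)$ be the smaller of the values of $\chi/|g|$ at $(1,\zeta)$ and $(\zeta,1)$. Then c1) holds, and c2) holds with

$$a=\gamma\min\{\chi(u),\kappa(\zeta)|g(u)|\},\qquad a'=\gamma\min\{\chi(v),\kappa(\zeta)|g(v)|\}.$$

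Apply Lemma 4.6 and let $\zeta\to0$. We obtain $\gamma\le J_{\chi^*}(u,v)$. Lemma 4.2 gives $\gamma\le\gamma^*$. ☐

### Proof of Theorem 3.3

The first paragraph of the theorem follows from Lemmas 4.3 and 4.4.

If $\pi$ has two support points, every $T\ge0$ with $\int bT\,d\pi=0$ is a multiple of $p_0$ on the support. Hence $\Psi_b=\chi$ by Lemma 4.1. The kernel classifier is then efficient, and Theorem 3.2 gives $\gamma^*=1$.

Now let the support have at least three points. We work on the segment $m=1$. Suppose that $\Psi_b(u)=\chi(u)$ for a positive $u$ off the tie ray. By (7),

$$\ln(1+g(u)z)=\mathrm{const}+s(u)b$$

on the support. If this held for two points $u,u'$, a nontrivial linear combination of $1$, $\ln(1+g(u)z)$, and $\ln(1+g(u')z)$ would vanish at three values of $z$. This contradicts Rolle's theorem. So there is at most one such point.

We can therefore choose a positive $u^1$ with

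$$g(u^1)>0,\qquad\Psi_b(u^1)<\chi(u^1)<\kappa_{\Psi_b}\,g(u^1).$$

Let $V$ be a closed interval around $u^1$ consisting of positive points with $g>0$ and $\Psi_b<\chi$. For a small $\eta>0$ take a price $\Psi$ between $\Psi_b$ and $(1+\eta)\Psi_b$. Choose it equal to the former outside $V$ and to the latter at $u^1$.

We show that $\gamma(\Psi)\ge1$. Suppose that the sum in (2) is less than 1. Then $\Delta(Q,Q_v)<\Psi_b(v)$. By (5) and Lemma 4.1(iii), it follows that $\int b\,dQ<0$, and hence $\Delta(Q,Q_u)\ge\Psi_b(u)$. Therefore $u\in V$ and $\Delta(Q,Q_v)<\eta$, so that $\|Q-Q_v\|\le\sqrt\eta$.

The function $l=\ln(dQ_0/dQ_u)$ is bounded uniformly in $u\in V$, and $zl\le0$. Since $g(v)<0$, we get

$$I(Q,Q_u)\ge\int l\,dQ\ge\int l\,dQ_v-C\sqrt\eta\ge I(Q_0,Q_u)-C\sqrt\eta .$$

Thus $\Delta(Q,Q_u)\ge\chi(u)-C\sqrt\eta\ge\Psi(u)$ for small $\eta$, which is a contradiction.

The rule of Lemma 4.5 has $A\ge B_\Psi\ge B_{\Psi_b}$. Its efficiency is therefore at least that of the kernel classifier at every regular pair.

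Take the pair (12) with $u=u^1$ and small $\zeta$. For each of the prices $\Psi_b$, $\Psi$, $\chi$, the ratio to $|g|$ is smallest on $S$. At this pair the kernel classifier has efficiency $\Psi_b(u^1)/\chi(u^1)$, and the new rule has at least $1+\eta$ times as much. ☐

### Proof of Theorem 3.4(i)

By symmetry, $\chi^*=\chi$ and $Q_0=\pi$. Put $x=2w-1$ and $\mu_n=\int x^n\,d\pi$. The measures in (2) are

$$Q_u=(1+\beta x)\pi,\qquad Q_v=(1-\beta'x)\pi,\qquad0<\beta,\beta'<1 .$$

Put

$$k=I(\pi,Q_u)=\sum_{n\ge1}\frac{\mu_{2n}\beta^{2n}}{2n},\qquad k'=I(\pi,Q_v),\qquad t=\frac{k'}{k+k'} .$$

Concavity of $1-e^{-y}$ gives $\Delta(Q,Q_u)/\chi(u)\ge\min\{1,I(Q,Q_u)/k\}$, and similarly for $v$. It is thus enough to show that $I(Q,Q_u)/k+I(Q,Q_v)/k'\ge1$.

Let $F=(1+\beta x)^t$ and $G=(1-\beta'x)^{1-t}$. Jensen's inequality gives

$$tI(Q,Q_u)+(1-t)I(Q,Q_v)\ge-\ln\int FG\,d\pi .\tag{13}$$

So it suffices to prove

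$$\int(1-FG)\,d\pi\ge t(1-t)(k+k').\tag{14}$$

Write $1-FG=(1-F)+(1-G)+(F-1)(1-G)$. The binomial series gives

$$\frac{\int(1-F)\,d\pi}{t(1-t)}=\sum_{n\ge1}\frac{\mu_{2n}\beta^{2n}}{2n}\prod_{i=2}^{2n-1}\Bigl(1-\frac ti\Bigr)\ge k-t\beta^4\Sigma,$$

where

$$\Sigma=\sum_{n\ge2}\frac{\mu_{2n}}{2n}\sum_{i=2}^{2n-1}\frac1i .$$

Expanding the even part of $\frac12\ln^2(1+x)+\ln(1+x)$ shows that $\Sigma$ is the left side of (4). The corresponding bound for $G$ is $k'-(1-t)\beta'^4\Sigma$.

The product $(F-1)(1-G)$ is nonnegative. For $0\le y<1$ the Cauchy–Schwarz inequality gives

$$((1+y)^t-1)(1-(1-y)^t)\ge t^2\Bigl(\int_0^y(1-r^2)^{(t-1)/2}dr\Bigr)^2\ge t^2y^2 .$$

Hence the geometric mean of the values of $(F-1)(1-G)$ at $x$ and $-x$ is at least $t(1-t)\beta\beta'x^2$. Combining these bounds, we get

$$\frac{\int(1-FG)\,d\pi}{t(1-t)}\ge k+k'+\beta\beta'\mu_2-\bigl(t\beta^4+(1-t)\beta'^4\bigr)\Sigma .$$

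We may assume that $\beta\ge\beta'$. Then $k'/k\le\beta'^2/\beta^2$, so that $t\le\beta'^2/(\beta^2+\beta'^2)$. It follows that

$$t\beta^4+(1-t)\beta'^4\le\beta^2\beta'^2\le\beta\beta'.$$

Condition (4) says that $\Sigma\le\mu_2$, and (14) follows.

For the uniform distribution, $\Sigma=\frac12\ln^22<\frac13=\mu_2$. Finally, the even part of $\frac12\ln^2(1+x)+\ln(1+x)$, divided by $x^2$, increases with $|x|$. At $x=0.9$ the even part is less than $0.6$, while $x^2=0.81$. This proves (4) for distributions supported by $[0.05,0.95]$. ☐

### Proof of Theorem 3.4(ii)

*Step 1: $\alpha=1/2$.* Keep the notation $\beta,\beta'$, and write

$$\beta=\tanh\theta,\quad\beta'=\tanh\theta',\quad y=(\cosh\theta)^{-1/2},\quad y'=(\cosh\theta')^{-1/2}.$$

Then $\chi(u)=1-y$ and $\chi(v)=1-y'$. For any $t\in(0,1)$, the integral in (13) equals $(1+R)/2$, where

$$R=y^{2t}y'^{\,2(1-t)}\cosh(a'-a),\qquad a=t\theta,\quad a'=(1-t)\theta'.$$

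We claim that there is $\omega\in[0,1]$ such that

$$\frac{1+R}2\le X^tX'^{\,1-t},\qquad X=\omega+(1-\omega)y,\quad X'=1-\omega+\omega y'.\tag{15}$$

By symmetry we may assume that $a\le a'$.

If $a'\le3a$, then $a'-a\le(a+a')/2$. Convexity of $\ln\cosh$ gives $R\le y^ty'^{\,1-t}$. Hölder's inequality then proves (15) with $\omega=1/2$.

Let $a'>3a$, and put $Y=y^t$. Convexity gives $y'^{\,2(1-t)}\le1/\cosh a'$. The ratio $\cosh(a'-a)/\cosh a'$ decreases in $a'$, and $\cosh2a/\cosh3a$ decreases in $a$. Since $a\ge-2\ln Y$, we get

$$R\le Y^2\,\frac{\cosh2a}{\cosh3a}\le\frac{Y^4+Y^{12}}{1+Y^{12}} .$$

If $Y\ge0.55$, take $\omega=0$. The required inequality $1+R\le2Y$ follows from

$$-1+Y+Y^2+Y^3-2Y^{12}\ge0 .$$

This polynomial has at most two positive roots by Descartes' rule. It is negative at $0$, positive at $0.55$, and zero at $1$. Hence it is nonnegative on $[0.55,1]$.

If $Y<0.55$, then $R\le1.01Y^4<0.093$. Also $y<t$, because $t^t>0.69$. Take $\omega=(t-y)/(1-y)$. Pinsker's inequality gives

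$$2X^tX'^{\,1-t}\ge\frac{2t^t(1-t)^{1-t}}{(1-y)^{1-t}}\ge1+2\bigl(t-\tfrac12\bigr)^2+(1-t)Y^{1/t}.$$

The last two terms add up to at least $1.01Y^4$ in each of the following cases.

- If $|t-\frac12|\ge\frac14$, the first of them is at least $\frac18$.
- If $\frac14\le t\le\frac13$, their sum is at least $\frac1{18}+\frac23Y^4$.
- If $\frac13\le t\le\frac34$, the second is log-concave in $t$, and so is at least $\min\{\frac23Y^3,\frac14Y^{4/3}\}\ge1.2Y^4$.

This proves (15).

Given $Q$, put

$$Z=e^{-I(Q,Q_u)},\qquad Z'=e^{-I(Q,Q_v)},\qquad W=(1-y')Z+(1-y)Z'.$$

Choose $t=(1-y')Z/W$. By (13), (15), and the inequality between the means,

$$1\le\Bigl(\frac XZ\Bigr)^t\Bigl(\frac{X'}{Z'}\Bigr)^{1-t}\le\frac{(1-y')X+(1-y)X'}W=\frac{1-yy'}W .$$

This is equivalent to

$$\frac{1-Z}{1-y}+\frac{1-Z'}{1-y'}\ge1 .$$

Thus $\gamma^*=1$ for $\alpha=1/2$.

*Step 2: other values of $\alpha$.* We now show the dependence on $\alpha$ by an index. For $\alpha>1/2$, let $Q'$ be the mixture of $Q$, with weight $1/(2\alpha)$, and the point mass at $1/2$. The same operation takes $Q_u^\alpha$ to $Q_u^{1/2}$.

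Put $\psi(r)=1-(1-r)^{2\alpha}$. Convexity of $I$ and the formula $I(Q_0^\alpha,Q_u^\alpha)=\alpha\ln\cosh\theta$ give

$$\Delta(Q,Q_u^\alpha)\ge\psi\bigl(\Delta(Q',Q_u^{1/2})\bigr),\qquad\chi_\alpha(u)=\psi(\chi_{1/2}(u)),$$

and likewise for $v$. The function $\psi$ is increasing and concave with $\psi(0)=0$, so $\psi(r)/\psi(r')\ge\min(1,r/r')$. Step 1 now gives $\gamma^*=1$.

For $\alpha<1/2$ we have $\pi_\alpha\ge2\alpha\pi_{1/2}$ and $\chi_\alpha\le\chi_{1/2}$. The integrand of $D$ is nonnegative, so Lemma 4.2 and Step 1 give $\gamma^*\ge2\alpha$. At $u=(1,0)$ and $v=(0,1)$ we have $\chi=1/2$, $t=1/2$, and $H_t=\alpha/2$. Thus $J_\chi(u,v)=2\alpha$, and $\gamma^*=2\alpha$.

*Step 3: efficiency at a fixed pair.* Suppose that a rule has efficiency greater than some $\gamma>0$ at every regular pair. Fix a small $\zeta>0$, and put $u=(1,\zeta)$, $v=(\zeta,1)$. Take disjoint cubes $S_1,S_2$ of volume 1 and $S^{(i)}$ of volume $4^{-i}$, $i\ge1$.

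For $\sigma\in\{u,v\}^{\mathbf N}$ let $f^\sigma$ equal $\sigma_i$ on $S^{(i)}$, $a_1u$ on $S_1$, $a_2v$ on $S_2$, and zero elsewhere, where

$$a_1=\frac1{1+\zeta}-\sum_{i:\,\sigma_i=u}4^{-i},\qquad a_2=\frac1{1+\zeta}-\sum_{i:\,\sigma_i=v}4^{-i}.$$

These are regular pairs of densities. On a common interval of small $\varepsilon$ they satisfy $B(f^\sigma,\varepsilon)=\varepsilon\chi(u)/g(u)$.

Let $\Omega_n$ be the set of $\sigma$ such that

$$A(f^\sigma,\varepsilon)\ge\gamma\varepsilon\chi(u)/g(u)\qquad\text{for all }0<\varepsilon<1/n .$$

Since $A$ is monotone in $\varepsilon$, it suffices to check rational $\varepsilon$, and so $\Omega_n$ is a Borel set. These sets increase to the whole space. Hence one of them has probability greater than $1/2$ under the uniform product measure.

For every $i$, this set meets its image under the change of the $i$th coordinate. It therefore contains two sequences that differ only at $i$. For large $i$ the corresponding pairs satisfy c1) and c2), with $S=S^{(i)}$ and $a=a'=\gamma\chi(u)$. Lemma 4.6 gives $\gamma\le J_\chi(u,v)$. Letting $\zeta\to0$, we obtain $\gamma\le2\alpha$.

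So no rule is efficient for $\alpha<1/2$. For $\alpha\ge1/2$, the rule of Theorem 3.2 is efficient by Theorem 3.1. ☐
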